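# A short convergence proof for the accelerated double step-length method for Lipschitz monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Abdullahi et al. (2026) states that their accelerated double step-length method converges to a solution of a convex-constrained equation in $\mathbb R^n$, provided that the mapping is monotone and Lipschitz continuous and a solution exists. We give a short, self-contained proof under the same assumptions. It rests on two observations. First, the acceleration parameter cancels from one of the two step-lengths, so only its sign matters. Second, the line search keeps the angle between the residuals at the iterate and at the accepted trial point uniformly acute. Each iteration therefore lowers the squared distance to every solution by at least a fixed multiple of the squared residual. The usual bounds on the directions, the trial points and their residuals are not needed. Under a local error bound, the same inequality gives Q-linear convergence of the distance to the solution set.

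**Keywords:** monotone equations; hyperplane projection; double step length; Fejér monotonicity; error bound

**Mathematics Subject Classification:** 65H10, 65K05, 90C56

## 1. Introduction

Problems in equilibrium modelling and signal recovery often lead to a constrained system

$$E(x)=0,\qquad x\in P, \tag{1.1}$$

with a monotone mapping $E:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $P\subseteq\mathbb R^n$. We write $P^\times$ for its solution set and $\|\cdot\|$ for the Euclidean norm.

Solodov and Svaiter [2] introduced the scheme behind most derivative-free methods for (1.1). A line search from $x_k$ along a direction $d_k$ finds a point $z_k$ such that the hyperplane through $z_k$ with normal $E(z_k)$ separates $x_k$ from the solutions. The iterate is then projected onto this hyperplane. Zhang and Zhou [3] combined the scheme with spectral gradient directions, and Wang et al. [4] adapted it to convex constraints. Recently, Abdullahi et al. [1] proposed a variant with two step-lengths and an acceleration parameter derived from the Broyden update. For solvable problems with Lipschitz continuous $E$, they state global convergence [1, Theorem 3.9] and, under a local error bound, a Q-linear rate [1, Theorem 3.11].

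Gonçalves and Menezes [5] and Ou and Li [6] developed general frameworks for such methods, and Jin et al. [7] give a compact version of the standard argument. One bounds $d_k$ above and below in terms of $E(x_k)$ and shows that $\{x_k\}$, $\{d_k\}$, $\{z_k\}$ and $\{E(z_k)\}$ are bounded. One then deduces $\sum_k\|x_k-z_k\|^4<\infty$ and returns to the line search to control $E(x_k)$. The rate requires further estimates. Hamiss et al. [8] also pass through the sum of fourth powers. For unconstrained Lipschitz monotone equations, Kimiaei et al. [9] obtain $O(\varepsilon^{-2})$ complexity by enforcing angle and scaling safeguards on the directions.

We replace this chain of estimates by a computation within a single iteration. For solvable problems with monotone and Lipschitz continuous $E$, the contributions are as follows:

- The line search of [1] is shown to force $\tan\angle\big(E(x_k),E(z_k)\big)\le\theta/\sigma$, where $\theta$ is the Lipschitz constant and $\sigma$ is the line-search constant. This removes the need to bound $z_k$ and $E(z_k)$.
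- The second step-length is shown to act as a built-in safeguard. This removes the need to bound the acceleration parameter and the direction.
- Global convergence and, under a local error bound, the Q-linear rate follow from one inequality, whose constant is explicit and independent of $n$.

The other ingredients are classical. The projection estimate and the closing accumulation-point argument are those of [2], and the backtracking estimate is the usual one for Armijo-type rules. A uniformly acute angle also drives the hybrid projection-proximal method [10], where it is imposed through a relative error test. Decrease by a squared residual is the pattern of projection and contraction methods [11, 12]. No result of these papers or of [1] is used in our proofs.

Section 2 describes the method. Section 3 proves its convergence and its rate. Section 4 compares the proof with earlier ones, and Section 5 concludes.

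## 2. Algorithm description and motivation

Fix $\rho,\varpi\in(0,1)$, $\psi\in(0,2)$ and $\xi,\zeta,\sigma,\gamma>0$. Let $P_P$ denote the Euclidean projection onto $P$. The method of [1] uses correction factors $\mu_0=1$ and $\mu_k=1+\overline\gamma_{(k)}\in(1,2)$ for $k\ge1$. We allow arbitrary $\mu_k\ge1$.

**Algorithm 1: Line search.** Given $x_k$, $d_k$ and $\phi_k$, try $\alpha=\zeta\varpi^j+\xi\rho^j\phi_k$ for $j=0,1,2,\dots$. Return as $\alpha_k$ the first value satisfying

$$-E(x_k+\alpha d_k)^\top d_k\ge\sigma\alpha\|d_k\|^2. \tag{2.1}$$

**Algorithm 2: Accelerated double step-length method [1].** Choose $x_0\in P$ and set $\phi_0=1$. For $k=0,1,2,\dots$, do the following.

**Step A.** Stop if $E(x_k)=0$.

**Step B.** Put $d_k=-\mu_k\phi_k^{-1}E(x_k)$, obtain $\alpha_k$ from Algorithm 1, and put $z_k=x_k+\alpha_kd_k$.

**Step C.** Put

$$x_{k+1}=P_P\big[x_k-\psi\delta_kE(z_k)\big],\qquad \delta_k=\frac{E(z_k)^\top(x_k-z_k)}{\|E(z_k)\|^2}. \tag{2.2}$$

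**Step D.** With $s_k=x_{k+1}-x_k$ and $y_k=E(x_{k+1})-E(x_k)+\gamma s_k$, put

$$\phi_{k+1}=\Big(1-\frac1n\Big)\phi_k+\frac{s_k^\top y_k}{n\|s_k\|^2}. \tag{2.3}$$

**Remark 2.1.** In [1], the iteration also stops when $\|E(x_k)\|$ or $\|E(z_k)\|$ is within a tolerance. Such tests only truncate the sequence defined above, so we omit them.

**Remark 2.2.** Suppose that $\phi_k>0$. The $j$th trial point of Algorithm 1 is $x_k-t_jE(x_k)$, where

$$t_j=\mu_k\big(\zeta\varpi^j\phi_k^{-1}+\xi\rho^j\big)>0.$$

The second term does not contain $\phi_k$. Hence, with $q=\min\{\varpi,\rho\}$,

$$t_0\ge\xi,\qquad t_{j+1}\ge q\,t_j,\qquad \lim_{j\to\infty}t_j=0, \tag{2.4}$$

whatever the size of $\phi_k$. The proof uses nothing else about the trial steps.

## 3. Convergence analysis

The hypotheses are those of [1, Assumption 3.1].

**Assumption 3.1.**

*(R1) $P^\times\neq\emptyset$.*

*(R2) There is $\theta>0$ such that $\|E(x)-E(y)\|\le\theta\|x-y\|$ for all $x,y\in\mathbb R^n$.*

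*(R3) $(E(x)-E(y))^\top(x-y)\ge0$ for all $x,y\in\mathbb R^n$.*

We use the standard property $\|P_P[x]-y\|\le\|x-y\|$ for $x\in\mathbb R^n$ and $y\in P$. Define

$$\tau=\min\Big\{\xi,\frac{q}{\theta+\sigma}\Big\},\qquad c=\psi(2-\psi)\,\frac{\sigma^2\tau^2}{\sigma^2+\theta^2}>0.$$

**Lemma 3.2.** *Let (R1)–(R3) hold, and suppose that $\phi_k>0$ and $E(x_k)\ne0$. Then Algorithm 1 terminates, $E(z_k)\neq0$, and*

$$\|x_{k+1}-\overline x\|^2\le\|x_k-\overline x\|^2-c\,\|E(x_k)\|^2\qquad\text{for all }\overline x\in P^\times. \tag{3.1}$$

*Proof.* Put $e=E(x_k)/\|E(x_k)\|$. After division by $\|d_k\|$, the test (2.1) at a trial point $z=x_k-t_jE(x_k)$ reads

$$e^\top E(z)\ge\sigma\|x_k-z\|=\sigma t_j\|E(x_k)\|. \tag{3.2}$$

*(i) The length.* By (R2), $e^\top E(z)\ge(1-\theta t_j)\|E(x_k)\|$, so (3.2) holds whenever $t_j\le1/(\theta+\sigma)$. By (2.4), the search terminates. The accepted step is either $t_0\ge\xi$, or at least $q$ times a rejected step, which exceeds $1/(\theta+\sigma)$. Thus

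$$r:=\|x_k-z_k\|\ge\tau\|E(x_k)\|>0.$$

*(ii) The angle.* Write $E(z_k)=ae+w$ with $w\perp e$. By (3.2), $a\ge\sigma r>0$, so $E(z_k)\ne0$. Since $E(x_k)$ is parallel to $e$, the vector $w$ is also the component of $E(z_k)-E(x_k)$ orthogonal to $e$. Hence $\|w\|\le\theta r$ by (R2), and

$$\|w\|/a\le\theta/\sigma. \tag{3.3}$$

Put $u=E(z_k)/\|E(z_k)\|$. Since $x_k-z_k=re$,

$$h:=u^\top(x_k-z_k)=\frac{ra}{\sqrt{a^2+\|w\|^2}}\ge\frac{\sigma\tau}{\sqrt{\sigma^2+\theta^2}}\,\|E(x_k)\|. \tag{3.4}$$

*(iii) The projection.* Let $\overline x\in P^\times$. By (R3), $u^\top(z_k-\overline x)\ge0$, so $u^\top(x_k-\overline x)\ge h>0$. Since $\delta_kE(z_k)=hu$,

$$\|x_{k+1}-\overline x\|^2\le\|x_k-\overline x-\psi hu\|^2\le\|x_k-\overline x\|^2-\psi(2-\psi)h^2 .$$

Inserting (3.4) gives (3.1). ∎

The next statement is the main theorem of [1], together with the fact that every step of the method is defined.

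**Theorem 3.3.** *Under (R1)–(R3), Algorithm 2 is well defined. Either it stops at a solution of (1.1), or the sequence $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* If $\phi_k>0$ and $E(x_k)\ne0$, then $x_{k+1}$ is defined by Lemma 3.2, and $s_k\ne0$ by (3.1). By (R3), $s_k^\top y_k\ge\gamma\|s_k\|^2>0$, so (2.3) defines $\phi_{k+1}>0$. As $\phi_0=1$, the method is well defined by induction. All iterates lie in $P$, so it can stop only at a solution.

Suppose that it does not stop. By (R1) and (3.1), $\{x_k\}$ is bounded and $\sum_k\|E(x_k)\|^2<\infty$. Let $x^*$ be an accumulation point. Since $P$ is closed and $E$ is continuous, $x^*\in P^\times$. By (3.1) with $\overline x=x^*$, the sequence $\|x_k-x^*\|$ is decreasing. It has a subsequence tending to zero, and therefore $x_k\to x^*$. ∎

### 3.1. Rate of convergence

Write $D_k=\operatorname{dist}(x_k,P^\times)$. Taking the infimum over $\overline x\in P^\times$ in (3.1) gives

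$$D_{k+1}^2\le D_k^2-c\,\|E(x_k)\|^2. \tag{3.5}$$

Summing shows that, under (R1)–(R3), at most $D_0^2/(c\varepsilon^2)$ iterates satisfy $\|E(x_k)\|>\varepsilon$, for any $\varepsilon>0$. For a linear rate we add the local error bound of [1, Assumption 3.10]. Conditions (R1)–(R3) remain in force, as they do in the proof of [1, Theorem 3.11].

**Assumption 3.4.** *For each $\overline x\in P^\times$ there are $p,\Omega>0$ such that $p\operatorname{dist}(x,P^\times)\le\|E(x)\|$ whenever $\|x-\overline x\|\le\Omega$.*

**Theorem 3.5.** *Let (R1)–(R3) and Assumption 3.4 hold, and let Algorithm 2 generate an infinite sequence. Then $D_k\to0$ Q-linearly. More precisely, if $p$ is the error-bound constant at $x^*=\lim_k x_k$, then*

$$D_{k+1}^2\le(1-cp^2)\,D_k^2\qquad\text{for all sufficiently large }k.$$

*Proof.* By Theorem 3.3, $\|x_k-x^*\|\le\Omega$ for all large $k$. For these $k$, insert $\|E(x_k)\|\ge pD_k$ into (3.5). ∎

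## 4. Comparison with existing proofs

Table 1 lists the steps of three proofs: the original one, the standard argument as written in [7] for iterations without Anderson acceleration, and the one above. All three also use the projection estimate and the closing accumulation-point argument. To apply [7] to Algorithm 2, one must in addition verify its conditions on the directions and adapt its line search, whose trial steps form a single geometric sequence.

**Table 1.** Steps used to prove convergence and the linear rate.

| Step | Abdullahi et al. [1] | Jin et al. [7] | This paper |
|---|---|---|---|
| Uniform sufficient descent | Lemma 3.5 | Condition (2) | Not needed |
| Upper bound on $d_k$ | Remark 3.4, Lemma 3.6 | Condition (3) | Not needed |
| Lower bound on the step | Lemma 3.7 | Lemma 4.3, for the rate | Lemma 3.2(i) |
| Boundedness of $z_k$ and $E(z_k)$ | Lemma 3.8 | Lemma 4.2 | Replaced by (3.3) |
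| $x_k-z_k\to0$ through fourth powers | Lemma 3.8 | Lemma 4.2 | Not needed |
| Limit of rejected trials along a subsequence | Not needed | Theorem 4.1 | Not needed |
| Second estimate of $E(z_k)$, for the rate | Theorem 3.11 | Theorem 4.2 | Not needed |

The saving comes from the treatment of $h$, the distance from $x_k$ to the separating hyperplane. The earlier proofs bound the numerator of $h=E(z_k)^\top(x_k-z_k)/\|E(z_k)\|$ below by $\sigma r^2$ and its denominator above by a constant. This requires information on the whole sequence. It also gives a bound that is only quadratic in $r$, which is too weak for the linear rate. Inequality (3.3) compares numerator and denominator directly and gives a bound linear in $r$, which serves both theorems.

**Remark 4.1.** The angle bound (3.3) is sharp. Take $P=\mathbb R^2$ and $E(x)=\theta Jx$, where $J$ is rotation by a right angle. For $g=E(x_0)\neq0$, we have $E(x_0-tg)=g-t\theta Jg$, so (3.2) holds exactly when $t\le1/\sigma$. If $\mu_0=1$ and $\zeta+\xi=1/\sigma$, the first trial is accepted and $\|w\|/a=\theta/\sigma$.

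**Remark 4.2.** Avoiding the descent lemma also avoids a slip in [1]. Inequality (3.6) of that paper uses the upper bound $\phi_k^{-1}\le n/\gamma$ where a lower bound is required. This can be repaired by proving $\phi_k\le\max\{1,\theta+\gamma\}$ and changing the descent constant, but Section 3 needs neither bound. Since we require only $\mu_k\ge1$, our theorems also cover the value $2.5$ used in the experiments of [1], which lies outside the interval $(1,2)$ specified there.

## 5. Conclusions and limitations

For solvable, monotone and Lipschitz continuous problems, the convergence theory of the accelerated double step-length method reduces to inequality (3.1). The Lipschitz estimate along $E(x_k)$ bounds the length of the step, and the same estimate orthogonal to $E(x_k)$ bounds the tilt of the separating hyperplane. Global convergence follows, as does the Q-linear rate under a local error bound.

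The angle bound uses both (R2) and the fact that $d_k$ is parallel to $E(x_k)$. General results such as [7, Theorem 4.1] allow other directions and merely continuous monotone mappings. We do not claim to simplify them in that generality.
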